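\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eKCI}{\widehat{\mathrm{KCI}}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\tr}{tr}

\title{On the Wild Bootstrap Bound for\\ Conditional Independence Testing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel tests of conditional independence are built on estimated regressions, and errors in those regressions can spoil their calibration.
\citet{he2025} quantified this for the Kernel-based Conditional Independence (KCI) test, bounding the Kolmogorov distance between the wild bootstrap and a normal approximation to the statistic.
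Their proof takes several pages of Fourier estimates.
We prove the same bound, with the same constants, from one Gaussian integration by parts and the AM--GM inequality.
The argument is an instance of Stein's method, and written out in full it needs only one-variable calculus and the diagonalization of a symmetric matrix.
It passes through a smaller bound that holds without any spectral condition.
Separately, we show that the two remainder terms of the original bound can be deleted.
\end{abstract}

\section{Introduction}

Deciding whether $A \ind B \mid C$ is a basic step in causal discovery and in auditing predictors.
For continuous $C$, no test can be valid against every null and still have nontrivial power \citep{shah2020}.
It therefore matters how, and by how much, the tests in actual use go wrong.

One such test is KCI \citep{zhang2011}, which regresses features of $A$ and $B$ on $C$ and looks for dependence between the residuals.
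\citet{pogodin2024} calibrate it by the wild bootstrap, and \citet{he2026} develop a sequential relative.
The central quantitative result of \citet[Theorem~6.3]{he2025} describes the effect of regression error on the bootstrap calibration, in terms of a mean shift, a variance mismatch, and a skewness.
That theorem is our subject.

The only earlier proof we know of is the original one \citep[Appendix~G.2]{he2025}, which adapts techniques of \citet{buckley1988} and \citet{zhang2005}.
It applies Fourier inversion, splits the resulting integral into three pieces, expands a log characteristic function on one piece, controls another through elementary symmetric polynomials of the squared eigenvalues, and then chooses a cutoff.

After fixing notation in Section~\ref{sec:setup}, we show in Section~\ref{sec:bound} that none of these steps is needed.
The distance is controlled by the mean and variance of a single weighted sum of squares.
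This principle is due to earlier work on Stein's method \citep{stein1972,cacoullos1994,chatterjee2009,nourdin2009}.
Our observation is that the fourth-moment bound it gives is always smaller than the third-moment bound of \citeauthor{he2025}, so that their theorem has an elementary proof.
That proof is contained in full in Appendix~\ref{app:main}, and invokes no normal approximation theorem.

\section{Measuring Calibration Error}\label{sec:setup}

\paragraph{The statistic.}
Fix kernels with feature maps $\phi_A,\phi_B,\phi_C$, and fix estimates $\widehat\mu_{A|C},\widehat\mu_{B|C}$ of the conditional mean embeddings.
For i.i.d.\ test points $(A_i,B_i,C_i)$, $1\le i\le n$, put
\[
\xi_i=\bigl(\phi_A(A_i)-\widehat\mu_{A|C}(C_i)\bigr)\otimes
      \bigl(\phi_B(B_i)-\widehat\mu_{B|C}(C_i)\bigr)\otimes\phi_C(C_i),
\qquad
\hat h_{ij}=\langle\xi_i,\xi_j\rangle .
\]
The statistic $\eKCI_n=\frac1{n(n-1)}\sum_{i\ne j}\hat h_{ij}$ has mean $\eKCI=\norm{\E\xi_1}^2\ge0$.
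Let $Z_n$ be normal with the same mean and variance as $\eKCI_n$.

\paragraph{The bootstrap.}
Let $\hH$ be the matrix of the $\hat h_{ij}$, with its diagonal either kept or set to zero.
With $\varepsilon\sim\N(0,I_n)$ independent of the data, the bootstrap variable is
\[
Y=\tfrac1n\bigl(\varepsilon^\top\hH\varepsilon-\tr\hH\bigr).
\]
When the diagonal is zero, this is $\frac1n\sum_{i\neq j}\hat h_{ij}\varepsilon_i\varepsilon_j$.
We wish to bound
\[
D=\sup_{x\in\mathbb R}\bigl|\Pr(Y\le x\mid\hH)-\Pr(nZ_n\le x)\bigr| .
\]

\paragraph{Sources of error.}
Write $\norm{\hH}_p$ for the Schatten norm, the $\ell_p$ norm of the eigenvalues, and let $\sigma^2=n^2\Var(\eKCI_n)$.
We assume $\hH\neq0$ and $0<\sigma<\infty$, as is needed for the original bound to be defined.
The mean shift, the variance mismatch, and the share of the leading eigenvalue are
\[
b=\frac{n\,\eKCI}{\sigma}\ge0,\qquad
\kappa=\frac{\Var(Y\mid\hH)}{\sigma^2},\qquad
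\delta=\frac{\norm{\hH}_\infty^2}{\norm{\hH}_2^2}.
\]
As in \citet{he2025}, let $\Psi(x)=x e^{2\pi x}/\sqrt{2\pi}$ and
\[
R_1=\frac{4\sqrt2\,\pi^2}{3}\,\frac{\norm{\hH}_3^3}{\norm{\hH}_2^3},\qquad
R_2=\frac{2^{-5/4}\pi^{-2}}{\sqrt{1-2\delta}},\qquad
R_3=(2\pi)^{-7/2}.
\]
Finally, abbreviate $\eta=R_1\kappa^{3/2}+b+\pi|\kappa-1|$.

\paragraph{Conventions.}
The displayed theorem of \citeauthor{he2025} writes $Y$ as a sum over all $i,j$.
Their surrounding text and proof sum over $i\ne j$, and the variable they analyze is centered, as ours is.
They also give a second formula, $R_1=\frac{2\pi^2}{3}\Skew(Y\mid\hH)$, which agrees with the Schatten formula when $\hH$ is positive semidefinite.
Our proofs hold for every nonzero symmetric $\hH$, and so cover both treatments of the diagonal.
Appendix~\ref{app:conv} shows that the bound is false if the diagonal is kept without centering, or if the skewness formula is used for indefinite $\hH$.

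\section{Bounding the Calibration Error}\label{sec:bound}

Inequality \eqref{eq:he} below is Theorem~6.3 of \citet{he2025}.
Their assumption that $A\ind B\mid C$ is not needed.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup},
\begin{equation}\label{eq:four}
D\le\frac{b}{\sqrt{2\pi}}+|\kappa-1|+\sqrt2\,\kappa\,\frac{\norm{\hH}_4^2}{\norm{\hH}_2^2}.
\end{equation}
If $\delta<1/2$, the right-hand side of \eqref{eq:four} is at most that of \eqref{eq:he}, and so
\begin{equation}\label{eq:he}
D\le\Psi\bigl(R_1\kappa^{3/2}+b+\pi|\kappa-1|\bigr)+R_2\,\kappa^{-1/2}+R_3 .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} gives the proof; the idea is as follows.
A standard normal $G$ satisfies $\E[Gf(G)]=\E[f'(G)]$.
The rescaled bootstrap variable $W=Y/\sigma$ satisfies $\E[Wf(W)]=\E[Tf'(W)]$, where $T$ is an explicit weighted sum of squares.
The law of $W$ is therefore within $\E|T-1|$ of the standard normal.
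The second term of \eqref{eq:four} is $|\E T-1|$, the third is the standard deviation of $T$, and the first is the cost of shifting a normal by $b$.

\paragraph{Size of the bounds.}
How much is gained by stopping at \eqref{eq:four}?
Since $\norm{\hH}_3^3\ge n^{-1/2}\norm{\hH}_2^3$, any test set of size $n\le3000$ has $R_1\ge\frac13$.
Then $\eta\ge\frac13\kappa^{3/2}+\pi|\kappa-1|\ge\frac13$, and the right-hand side of \eqref{eq:he} exceeds $\Psi(\frac13)>1$.
The last term of \eqref{eq:four}, in contrast, is at most $\kappa\sqrt{2\delta}$.
For $b=0$ and $\kappa=1$, the bound \eqref{eq:four} is thus below one whenever $\delta<1/2$, and tends to zero with $\delta$.

\paragraph{Removing the remainders.}
One may also ask whether \eqref{eq:he} stays true with $R_2$ and $R_3$ simply deleted.
It does.

\begin{theorem}\label{thm:norem}
If $\eta\le1/2$, then $D\le\eta/\sqrt{2\pi}$.
Hence $D\le\Psi(\eta)$ for all values of $\eta$ and $\delta$.
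\end{theorem}

This complement is proved in Appendix~\ref{app:norem}, and plays no part in the proof of Theorem~\ref{thm:main}.
It uses the fact that $\Psi(\eta)>1$ unless every eigenvalue is small.
In the remaining case the characteristic function decays fast enough for the inversion integral to be estimated in one piece.

\paragraph{Relationship to normal approximation results.}
The test function in Appendix~\ref{app:main} and the bound on its derivative are classical \citep{stein1972}; see also \citet[Lemma~2.3]{chen2011}.
Comparing a weight such as $T$ with one goes back at least to \citet{cacoullos1994}, and \citet{chatterjee2009} and \citet{nourdin2009} construct such weights for general functions of Gaussians.
In particular, we do not claim \eqref{eq:four} as a new fact about quadratic forms: apart from the shift by $b$, it follows from Theorem~3.1 and Proposition~3.2 of \citet{nourdin2009}.
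We specialize that argument, so that no Malliavin calculus is needed, and add the comparison with \eqref{eq:he}.
The Berry--Esseen theorem offers another route, but its own proof \citep[see][]{vershynin2026} is more involved than the whole argument here.
The decay estimate used for Theorem~\ref{thm:norem} is a variant of Lemma~3 of \citet{bobkov2020}.

\section{Discussion}

The bootstrap bound of \citet{he2025} reduces to computing the mean and variance of a weighted sum of squares.
Its exponential factor, its remainder terms, and the condition $\delta<1/2$ come from the original method of proof.
Regression error enters only through $b$ and $|\kappa-1|$ and the spectrum of $\hH$, and the first two enter linearly.

Two limitations of the original theorem remain.
The multipliers are Gaussian, whereas implementations often use random signs.
The comparison is also with $Z_n$, so a bound on the actual Type-I error would further require control of the distance between $Z_n$ and $\eKCI_n$.

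\appendix

\section{Proof of the Bootstrap Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\medskip\noindent\textbf{Setup.}
Condition on $\hH$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\hH/(n\sigma)$, and put $m=\norm{\lambda}_3$.
In an orthonormal eigenbasis, $\varepsilon$ has independent standard normal coordinates $X_r$, so
$W=Y/\sigma=\sum_r\lambda_r(X_r^2-1)$.
The definitions become
\begin{equation}\label{eq:dict}
D=\sup_x\bigl|\Pr(W\le x)-\Phi(x-b)\bigr|,\qquad
\kappa=2\norm{\lambda}_2^2,\qquad
\eta=\tfrac{16\pi^2}{3}m^3+b+\pi|\kappa-1| .
\end{equation}

\medskip\noindent\textbf{The test function.}
Fix $x$, and let $f(w)=\Phi(\min\{w,x\})\bigl(1-\Phi(\max\{w,x\})\bigr)/\varphi(w)$.
This function is continuous, and for $w\ne x$ differentiation gives
\begin{equation}\label{eq:stein}
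f'(w)=wf(w)-\Phi(x)+\mathbf 1\{w\le x\}.
\end{equation}
Define $f'(x)$ by the same formula.
For $w\ge0$ we have $w(1-\Phi(w))\le\int_w^\infty u\varphi(u)\,du=\varphi(w)$, so $0\le wf(w)\le\Phi(x)$.
Symmetrically, $\Phi(x)-1\le wf(w)\le0$ for $w\le0$.
In both cases $wf(w)-\Phi(x)\in[-1,0]$, and therefore $|f'|\le1$.

\medskip\noindent\textbf{Integration by parts.}
Since $\varphi'(u)=-u\varphi(u)$, we have $\E[X_r\,g(X_r)]=\E[g'(X_r)]$ for every continuous, piecewise $C^1$ function $g$ whose derivative grows at most polynomially.
For $\lambda_r\ne0$, apply this to $g(X_r)=X_rf(W)$ with the other coordinates held fixed.
This is allowed because $|f'|\le1$ and $W=x$ for at most two values of $X_r$.
We get
\[
\E\bigl[(X_r^2-1)f(W)\bigr]=2\lambda_r\,\E\bigl[X_r^2f'(W)\bigr].
\]
Multiplying by $\lambda_r$ and summing yields $\E[Wf(W)]=\E[Tf'(W)]$, where $T=2\sum_r\lambda_r^2X_r^2$ has mean $\kappa$ and variance $8\norm{\lambda}_4^4$.
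By \eqref{eq:stein} and Cauchy--Schwarz,
\[
\bigl|\Pr(W\le x)-\Phi(x)\bigr|
=\bigl|\E[(1-T)f'(W)]\bigr|
\le\E|T-1|
\le|\kappa-1|+\sqrt8\,\norm{\lambda}_4^2 .
\]
Also $|\Phi(x)-\Phi(x-b)|\le b/\sqrt{2\pi}$.
As $\sqrt8\,\norm{\lambda}_4^2=\sqrt2\,\kappa\norm{\hH}_4^2/\norm{\hH}_2^2$, this proves \eqref{eq:four}.

\medskip\noindent\textbf{Comparison.}
Using $\norm{\lambda}_4\le m$, and then AM--GM for the three numbers $10m^3$, $10m^3$, $\frac1{100}$,
\[
\sqrt8\,\norm{\lambda}_4^2\le3m^2\le20m^3+\tfrac1{100}.
\]
Moreover $1\le\kappa^{-1/2}+|\kappa-1|$: this is clear for $\kappa\le1$, and otherwise $1-\kappa^{-1/2}\le1-\kappa^{-1}\le\kappa-1$.
The right-hand side of \eqref{eq:four} is therefore at most
\[
20m^3+\frac{b}{\sqrt{2\pi}}+\frac{101}{100}|\kappa-1|+\frac{\kappa^{-1/2}}{100}
\;\le\;\frac{\eta}{\sqrt{2\pi}}+\frac{\kappa^{-1/2}}{100},
\]
by \eqref{eq:dict}, because $\frac{16\pi^2}{3\sqrt{2\pi}}>20$ and $\frac{\pi}{\sqrt{2\pi}}>1.25$.
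Finally $\eta/\sqrt{2\pi}\le\Psi(\eta)$, and $R_2>0.04$ when $\delta<1/2$.
This proves \eqref{eq:he}.
\end{proof}

\section{Removing the Remainder Terms}\label{app:norem}

Here we use the inversion formula of \citet{gilpelaez1951}: a continuous distribution function $F$ with characteristic function $\psi$ satisfies
$F(x)=\frac12-\frac1\pi\int_0^\infty t^{-1}\operatorname{Im}\bigl(e^{-itx}\psi(t)\bigr)\,dt$,
as an improper integral.

\begin{proof}[Proof of Theorem~\ref{thm:norem}]
Keep the notation of \eqref{eq:dict}, and suppose $\eta\le1/2$.
Then $\kappa>4/5$ and $m^3<1/96$, so $\lambda_r^2\le m^2<1/20$ for every $r$.
The characteristic function of $W$ is $\prod_r e^{-i\lambda_rt}(1-2i\lambda_rt)^{-1/2}=e^{L(t)}$, where
\[
L(0)=0,\qquad L'(t)=-\sum_r\frac{2\lambda_r^2\,t}{1-2i\lambda_rt}.
\]
For real $u$ we have $|(1-iu)^{-1}-1|\le|u|$ and $\operatorname{Re}\,(1-iu)^{-1}=(1+u^2)^{-1}$.
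Thus, for $t\ge0$,
\[
|L'(t)+t|\le|\kappa-1|\,t+4m^3t^2,
\qquad
\operatorname{Re}L'(t)\le-\frac{4t/5}{1+t^2/5}.
\]
Integrating gives $|L(t)+t^2/2|\le\frac12|\kappa-1|t^2+\frac43m^3t^3$ and $|e^{L(t)}|\le(1+t^2/5)^{-2}$.
The last bound also holds for $e^{-t^2/2}$.
Since $|e^z-e^{z'}|\le|z-z'|\max\{|e^z|,|e^{z'}|\}$, inversion yields
\[
\bigl|\Pr(W\le x)-\Phi(x)\bigr|
\le\frac1\pi\int_0^\infty\frac{\frac12|\kappa-1|\,t+\frac43m^3t^2}{(1+t^2/5)^2}\,dt
=\frac{5}{4\pi}|\kappa-1|+\frac{5\sqrt5}{3}m^3 .
\]
Adding $b/\sqrt{2\pi}$ for the shift and comparing coefficients with \eqref{eq:dict}, we find $D\le\eta/\sqrt{2\pi}\le\Psi(\eta)$.
If instead $\eta>1/2$, then $\Psi(\eta)>1\ge D$.
\end{proof}

\section{Necessity of the Conventions}\label{app:conv}

Let $A$ and $B$ be independent uniform signs, independent of a discrete variable $C$.
Use linear kernels on $A$ and $B$, the kernel $\mathbf 1\{c=c'\}$ on $C$, and the exact regressions, which are zero.
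Then $\hat h_{ij}=A_iB_iA_jB_j\mathbf 1\{C_i=C_j\}$.
For $i<j$ these variables are centered and uncorrelated, with variance $p=\Pr(C_1=C_2)$.
Hence $b=0$ and $\sigma^2=2pn/(n-1)$.

\paragraph{Keeping the diagonal without centering.}
Let $C$ be uniform on $k\ge3$ values.
The nonzero eigenvalues of the full matrix $\hH$ are the counts of the observed values.
So $\varepsilon^\top\hH\varepsilon/n>0$ almost surely, and its Kolmogorov distance from $nZ_n$ is at least $1/2$.
As $n\to\infty$, almost surely $\kappa\to1$, $\delta\to1/k$, and $R_1\to4\sqrt2\pi^2/(3\sqrt k)$.
For large $k$, the right-hand side of \eqref{eq:he} is thus eventually below $0.05$.

\paragraph{Using the skewness for an indefinite matrix.}
Set the diagonal to zero, take $n=4$, and give $C$ the probabilities $(\frac14,\frac14,\frac18,\frac18,\frac18,\frac18)$, so that $p=3/16$ and $\sigma^2=1/2$.
With positive probability $C_1=C_2\ne C_3=C_4$, and then $\hH$ has eigenvalues $1,1,-1,-1$.
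On this event $\kappa=1$, $\delta=1/4$, and $\Skew(Y\mid\hH)=0$.
The skewness formula for $R_1$ would give
\[
D\le2^{-3/4}\pi^{-2}+(2\pi)^{-7/2}<0.0619.
\]
However, $W$ has characteristic function $(1+t^2/2)^{-1}$, so it is Laplace with unit variance.
Taking $x=1/2$ shows that $D\ge1-\frac12e^{-1/\sqrt2}-\Phi(\frac12)>0.0620$.

\end{document}
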